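# Two Thresholds for Pure Equilibria in Random Binary Networked Public Goods Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how likely a binary networked public goods game is to have a pure Nash equilibrium when each player's best response to each number of investing neighbors is an independent fair coin. The expected number of equilibria is one on every network. Nevertheless, the probability of existence tends to zero on all networks with $m$ edges and maximum degree $o(m^{1/3})$. For fixed $\varepsilon>0$, it also tends to zero on all $n$-player networks where everyone has at most $(1-\varepsilon)\kappa_n$ nonneighbors, with $\kappa_n=(3n/(2\sqrt\pi\ln n))^{2/3}$. Both conditions are sharp for Erdős–Rényi networks. If the expected degree is much larger than $\sqrt n$ and the expected number of nonneighbors is at least $(1+\varepsilon)\kappa_n$, the number of equilibria is asymptotically Poisson with mean one. If the expected degree is a constant multiple of $\sqrt n$, it is asymptotically Poisson with a log-normal random mean.

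## Introduction

In a binary networked public goods game (BNPG), each vertex of a network is a player who chooses whether to pay for a good that her neighbors also enjoy. Her benefit depends on how many members of her closed neighborhood pay, and not on which ones. Such a game may have no pure-strategy Nash equilibrium (PSNE), and deciding whether it has one is NP-hard (Yu et al. 2020).

Yang and Wang (2020) solved this problem in polynomial time on networks whose critical clique graphs are forests, a class containing all trees and cliques. Their algorithm rejects a guess for the number of investors around a critical clique as soon as one member would deviate from both of her actions. If the clique is large and its members have unrelated preferences, this test rejects every guess. Thus cliques rarely support equilibria, and, for a different reason, neither do long paths. This suggests a question: *how far must a network be from both extremes before a typical game on it can have a PSNE?*

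We study this question for best responses given by independent fair coins. Let
$$\kappa_n=\Big(\frac{3n}{2\sqrt\pi\,\ln n}\Big)^{2/3},$$
and fix $\varepsilon\in(0,1)$. We prove the following.

- On every network with $m\ge1$ edges and maximum degree $\Delta$, a PSNE exists with probability $O(\Delta^3/m)$.
- On every network where each player has at most $(1-\varepsilon)\kappa_n$ nonneighbors, a PSNE exists with probability $o(1)$.
- On $G(n,p)$ with $p\sqrt n\to\infty$ and $n(1-p)\ge(1+\varepsilon)\kappa_n$, the number of PSNEs converges in distribution to a Poisson variable with mean one. Hence the exponent $3$ and the constant in $\kappa_n$ are optimal.
- On $G(n,p)$ with $p\sqrt n$ tending to a positive constant, the limit is a Poisson variable with an explicit log-normal mean.

**Related Works.** Previous work on BNPGs mostly concerns worst-case complexity (Yu et al. 2020; Yang and Wang 2020; Maiti and Dey 2022; Gilboa and Nisan 2022). We know of no earlier threshold results for random BNPGs.

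The closest work is by Daskalakis, Dimakis, and Mossel (2011). They study random graphical games, where a player has an independent coin for every *set* of investing neighbors. They prove nonexistence on $G(n,p)$ when $1/n\ll np\le(\frac12-\varepsilon)\ln n$, and a Poisson limit for all $np\ge(2+\varepsilon)\ln n$, including the complete graph. Our results show that when players only count their investing neighbors, the threshold moves from order $\ln n$ to order $\sqrt n$, and a second threshold appears near the complete graph. Nonexistence in other sparse random network games is studied by Dilkina, Gomes, and Sabharwal (2007) and by Pei, Cao, and Zhang (2026).

Our first moment and our classification of pairs of profiles follow Daskalakis et al. We also use planting (see Achlioptas and Coja-Oghlan 2008). The log-normal limit follows the pattern of small subgraph conditioning (Robinson and Wormald 1992; Janson 1995), and the mechanism behind $\kappa_n$ is that of the random energy model (Derrida 1981). The change of measure in Lemma 6 is in the spirit of the loop series of Chertkov and Chernyak (2006).

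## Preliminaries

Let $G=(V,E)$ have $n$ vertices and $m$ edges. Let $N(v)$ be the open neighborhood of $v$, and $d_v=|N(v)|$. A profile is a vector $\sigma\in\{-1,1\}^V$, where $\sigma_v=1$ means that $v$ invests. We write $s(\sigma)$ for the number of investors and $n_v(\sigma)$ for the number of investors in $N(v)$. Player $v$ has an externality function $g_v$ and a cost $c(v)$. Her payoff is $g_v(n_v(\sigma)+1)-c(v)$ if she invests and $g_v(n_v(\sigma))$ otherwise.

Throughout, $\Gamma$ is a standard normal variable and $\phi$ is its density. "Whp" means with probability $1-o(1)$.

**Random games.** Let $c(v)=1/2$ and $g_v(0)=0$, and let all increments $g_v(t+1)-g_v(t)$ be independent and uniform on $[0,1]$. The best responses $\tau_v(t)\in\{-1,1\}$ to $t$ investing neighbors are then independent uniform signs. This is the only property we use. We add dummy independent signs so that $\tau_v(t)$ is defined for all $t\in\mathbb Z$. A profile $\sigma$ is a PSNE if $\tau_v(n_v(\sigma))=\sigma_v$ for all $v$. Let $Z$ be the number of PSNEs.

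**Planting.** Draw $\sigma$ uniformly and independently of $\tau$. Obtain $\tau^*$ from $\tau$ by resetting $\tau_v(n_v(\sigma))$ to $\sigma_v$ for every $v$. Each profile is a PSNE with probability $2^{-n}$, so for every bounded $F$,
$$\mathbb E[Z\,F(\tau)]=\mathbb E F(\tau^*).\tag{1}$$
In particular $\mathbb EZ=1$, and for every event $\mathcal A$,
$$\Pr(Z>0)\le\Pr(\tau\in\mathcal A)+\Pr(\tau^*\notin\mathcal A).\tag{2}$$

**Some known tools.** Besides standard concentration inequalities and limit theorems, we use three results.

- (Finner 1992.) If each of a family of independent variables is an argument of at most two of the functions $f_i$, then $\mathbb E\prod_i|f_i|\le\prod_i\|f_i\|_2$.
- (de Jong 1987.) Let $Y=\sum_{uv\in E}D_uD_v$ with independent centered $D_v$. Suppose that the terms containing any one vertex carry a uniformly vanishing fraction of $\operatorname{Var}Y$, and that $\mathbb EY^4/(\operatorname{Var}Y)^2\to3$. Then $Y/\sqrt{\operatorname{Var}Y}\to\Gamma$ in distribution.
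- (Barbour and Hall 1984.) The total variation distance between $\mathrm{Bin}(j,x)$ and $\mathrm{Po}(jx)$ is at most $x$.

We also need the following variance bound.

**Lemma 1.** *Let $M_v\subseteq V$, for $v\in V$, be sets of size at most $k$, where $k\ge1$, such that $u\in M_v$ if and only if $v\in M_u$. Let $\psi,\psi',\psi''$ be bounded. For uniform $\sigma$, put $X_v=k^{-1/2}\sum_{u\in M_v}\sigma_u$ and $\xi_v=\sigma_v\psi(X_v)$.*

*(a) For $U\subseteq V$, we have $\operatorname{Var}\sum_{v\in U}\xi_v=O(|U|)$.*

*(b) If $M_v=N(v)$ and $E'\subseteq E$, then $\operatorname{Var}\sum_{uv\in E'}\xi_u\xi_v=O(|E'|)$.*

*Proof.* Both sums have the form $Q=\sum_eF_e\prod_{v\in e}\sigma_v$, where $e$ runs over singletons or over edges, and $F_e=\prod_{v\in e}\psi(X_v)$. Let $\partial_wF=\frac12(F|_{\sigma_w=1}-F|_{\sigma_w=-1})$. Each $F_e$ depends on at most $2k$ coordinates, and its derivatives of order $i\le2$ are $O(k^{-i/2})$. By Parseval's identity, its Fourier–Walsh coefficients satisfy
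$$\sum_{T\supseteq J}(|T|+2)^{2-|J|}\,\widehat F_e(T)^2=O(k^{-|J|})\qquad(J\subseteq e).$$

For $S\ne\emptyset$ we have $\widehat Q(S)=\sum_e\widehat F_e(S\triangle e)$. The number of nonzero terms with $|e\setminus S|=i$ is $O(k^i|S|^{2-i})$. This is clear when $e$ meets $S$. Otherwise, any fixed element of $S$ must lie in $M_v$ for some $v\in e$, which leaves at most $k^{|e|}$ choices.

Apply Cauchy–Schwarz separately for each $i$, and sum over $S$. The set $T=S\triangle e$ contains $J=e\setminus S$, and $|S|\le|T|+2$. So the displayed bound shows that each $e$ contributes $O(1)$ to $\operatorname{Var}Q$. ∎

## Networks with Small Degrees

We begin with sparse networks. The idea is that an equilibrium leaves a weak positive correlation between the trends of adjacent players' best responses. With enough edges, this correlation can be detected.

**Theorem 1.** *There is an absolute constant $C$ such that $\Pr(Z>0)\le C\Delta^3/m$ on every network with $m\ge1$ edges and maximum degree at most $\Delta$.*

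Fix a Schwartz function $\psi$ and a set $E'\subseteq E$. Use the notation of Lemma 1 with $M_v=N(v)$ and $k=\Delta$, and define
$$D_v=\sum_{t\in\mathbb Z}\tau_v(t)\,\psi\Big(\frac{2t-d_v}{\sqrt\Delta}\Big),\qquad Y=\sum_{uv\in E'}D_uD_v,\qquad\mu=\sum_{uv\in E'}\mathbb E\,\xi_u\xi_v .$$
Let $Y^*$ be the value of $Y$ at $\tau^*$.

**Lemma 2.** *We have $\mathbb EY=0$, $\operatorname{Var}Y=O(m\Delta)$, and $\mathbb E(Y^*-Y-\mu)^2=O(m\sqrt\Delta)$.*

*Proof.* The $D_v$ are independent and centered with variance $O(\sqrt\Delta)$, which gives the first two claims.

Let $\zeta_v=\tau_v(n_v(\sigma))\psi(X_v)$ and $D_v^\circ=D_v-\zeta_v$. Planting replaces $\zeta_v$ by $\xi_v$, so
$$Y^*-Y=\sum_{uv\in E'}\xi_u\xi_v-\sum_{uv\in E'}\zeta_u\zeta_v+\sum_uD_u^\circ\sum_{v:\,uv\in E'}(\xi_v-\zeta_v).$$
The first sum has mean $\mu$ and variance $O(m)$ by Lemma 1(b). Given $\sigma$, all the variables $D^\circ_v$ and $\zeta_v$ are independent and centered. Hence the second sum has second moment $O(m)$. By Lemma 1(a) and $\mathbb E\xi_v=0$, the third has second moment $O(\sqrt\Delta\sum_ud_u)$. ∎

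*Proof of Theorem 1.* Take $E'=E$ and a smooth compactly supported $\psi$ with $|\psi'|\le1$ everywhere and $\psi'=1$ on $[-5,5]$. For an edge $uv$, averaging over $\sigma_u$ and $\sigma_v$ gives
$$\mathbb E\,\xi_u\xi_v=\mathbb E\big[\partial_v\psi(X_u)\,\partial_u\psi(X_v)\big].\tag{3}$$
Each factor has absolute value at most $\Delta^{-1/2}$. By Chebyshev's inequality, it equals $\Delta^{-1/2}$ with probability at least $15/16$. Hence $\mu\ge3m/(4\Delta)$.

Apply (2) with $\mathcal A=\{Y\ge\mu/2\}$. By Lemma 2, both terms are $O(m\Delta/\mu^2)=O(\Delta^3/m)$. ∎

In particular, whp there is no PSNE on connected networks of maximum degree $o(n^{1/3})$. Some degree condition is needed even for trees, since a star has a PSNE with probability at least $3/4$.

## Games on Near-Cliques

A critical clique is a maximal set $K$ of players with the same closed neighborhood. If this neighborhood contains $y$ investors, a member $v$ with $\tau_v(y-1)=-1$ and $\tau_v(y)=1$ deviates from either action. This is the test of Yang and Wang, and a union bound over $y$ gives $\Pr(Z>0)\le(n+1)(3/4)^{|K|}$. We now show that the obstruction in a complete network survives the deletion of many edges at every vertex.

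**Theorem 2.** *Fix $\varepsilon\in(0,1)$. On any sequence of $n$-player networks in which each player has at most $(1-\varepsilon)\kappa_n$ nonneighbors, $\Pr(Z>0)\to0$.*

From now on, $\psi(x)=xe^{-x^2/2}$. Gaussian integration gives
$$\mathbb E\psi'(b\Gamma+\eta)=(1+b^2)^{-3/2}\Big(1-\frac{\eta^2}{1+b^2}\Big)e^{-\eta^2/(2+2b^2)}.\tag{4}$$
For $b=1$ this equals $2^{-3/2}\rho(\eta)$, where $\rho(\eta)=(1-\eta^2/2)e^{-\eta^2/4}$.

Let $M_v=V\setminus N(v)$, a set that contains $v$, and let $k\ge n^{0.6}$ be a parameter. The variable $X_v=X_v(\sigma)$ of Lemma 1 now equals $(2(s(\sigma)-n_v(\sigma))-|M_v|)/\sqrt k$. Put
$$\lambda=\frac{\sqrt{2/\pi}}{k},\qquad\omega=\frac{n}{2\sqrt\pi\,k^{3/2}},$$
$$H(a)=\lambda\sum_v\sum_{t\in\mathbb Z}\tau_v(t)\,\psi\Big(\frac{2(a-t)-|M_v|}{\sqrt k}\Big),\qquad B_\sigma(\eta)=\lambda\sum_v\sigma_v\psi(X_v+\eta).$$
Let $H^\circ_\sigma(a)$ be $H(a)$ without the terms with $t=n_v(\sigma)$. The value of $H(a)$ at $\tau^*$ is then $H_\sigma^\circ(a)+B_\sigma(\eta)$, where $\eta=2(a-s(\sigma))/\sqrt k$.

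**Lemma 3.** *(a) The squared coefficients of the signs in $H(a)$ sum to $(1+o(1))\omega$, uniformly in $a$ and $G$.*

*(b) If all $|M_v|\le k$, then whp over a uniform $\sigma$, uniformly for $|\eta|\le2\ln n$,*
$$B_\sigma(\eta)=\frac{2^{3/2}\omega}{n}\sum_v\mathbb E\psi'\big(\sqrt{|M_v|/k}\;\Gamma+\eta\big)+o(\omega+1).$$

*Proof.* Part (a) is a Riemann sum for $\int\psi^2=\sqrt\pi/2$.

For (b), we have $\mathbb E[\sigma_v\psi(X_v+\eta)]=\mathbb E\,\partial_v\psi(X_v+\eta)$. Since $v\in M_v$, Taylor expansion and Lindeberg replacement show that this is
$$k^{-1/2}\,\mathbb E\psi'\big(\sqrt{|M_v|/k}\,\Gamma+\eta\big)+O(1/k).$$
As $\lambda k^{-1/2}=2^{3/2}\omega/n$, the mean of $B_\sigma(\eta)$ has the stated form.

Let $F=B_\sigma-\mathbb EB_\sigma$. By Lemma 1(a), both $F(\eta)$ and $F'(\eta)$ have variance $O(\lambda^2n)$. On the given interval, $\sup F^2\le2\int(F^2+F'^2)$. Hence $\mathbb E\sup F^2=O(n\ln n/k^2)=o(1)$. ∎

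*Proof of Theorem 2.* Take $k=(1-\varepsilon)\kappa_n+1$, so that $\omega=(1+o(1))(1-\varepsilon)^{-3/2}(\ln n)/3$. Choose $\beta\in(0,1)$ with $\beta^2(1-\varepsilon)^{-3/2}>1$.

Consider a grid of spacing $\sqrt k/\ln n$ in the interval $n/2\pm\sqrt n\ln n$. It has $n^{1/6+o(1)}$ points. Let $\mathcal A$ be the event that $H(a)\ge\beta\omega$ at some grid point. By Lemma 3(a) and Hoeffding's inequality,
$$\Pr(\tau\in\mathcal A)\le n^{1/6+o(1)}e^{-(1+o(1))\beta^2\omega/2}\to0.$$

In the planted game, whp the grid point $a$ nearest to $s(\sigma)$ has $|\eta|\le2/\ln n$. Lemma 3(b) and (4) then give $B_\sigma(\eta)\ge(1-o(1))\omega$ whp. Given $\sigma$, the sum $H^\circ_\sigma(a)$ is centered with variance $O(\omega)=o(\omega^2)$. So $\tau^*\in\mathcal A$ whp, and (2) completes the proof. ∎

## Games on Random Networks

The previous two sections gave obstructions to existence. We now show that both are sharp. Here $G$ is drawn from $G(n,p)$, independently of $\tau$.

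**Theorem 3.** *(a) If $p\sqrt n\to\infty$ and $n(1-p)\ge(1+\varepsilon)\kappa_n$ for a fixed $\varepsilon>0$, then $Z\to\mathrm{Po}(1)$ in distribution.*

*(b) If $p\sqrt n\to\gamma\in(0,\infty)$, then $Z\to\mathrm{Po}(e^{\theta\Gamma-\theta^2/2})$ in distribution, where $\theta=1/(\gamma\sqrt{8\pi})$.*

The proof uses a second moment. The main difficulty is that each edge affects both of its ends, and the next lemma measures this dependence.

**Lemma 4.** *Let $|W|\le n$. Let $A_{vw}$, for unordered pairs in $W$, be independent nondegenerate Bernoulli variables, with standardizations $\bar A_{vw}$. For $v\in W$, let $f_v$ be a centered function of the variables at $v$ with $\|f_v\|_2\le\alpha=o(1)$, and put $b_{vw}=\mathbb Ef_v\bar A_{vw}$. For $U\ni v$, let $f_v^U$ be the conditional expectation of $f_v$ given the variables inside $U$.*

*Suppose that, for all $v$ outside an exceptional set of bounded size, $b_{vw}=O(1/n)$ uniformly and*
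$$\Big\|f_v^U-\sum_{w\in U-v}b_{vw}\bar A_{vw}\Big\|_2\le\frac{\alpha|U|}{n}\quad\text{for all }U\ni v.$$
*Then $\mathbb E\prod_v(1+f_v)=\exp(\sum_{vw}b_{vw}b_{wv})+o(1)$, where the sum is over unordered pairs of nonexceptional vertices.*

*Proof.* Expand the product as a sum over $U\subseteq W$. In the term for $U$, each variable leaving $U$ occurs in only one factor. So that term is $\mathbb E\prod_{v\in U}f_v^U$, and by Finner's inequality its absolute value is at most $\prod_{v\in U}\|f_v^U\|_2$.

For nonexceptional $v$ we have $\|f_v^U\|_2\le(\alpha|U|+O(\sqrt{|U|}))/n$. Since $\binom nj\le(en/j)^j$, the sets with $i$ exceptional and $j\ge1$ other vertices contribute at most
$$C\alpha^i\big(C(\alpha+j^{-1/2})\big)^j$$
for a constant $C$. For $j=0$ they contribute at most $C\alpha^i$. These bounds are uniformly summable in $j$ for large $n$. Hence the terms with $i\ge1$ sum to $o(1)$, and it suffices to treat $i=0$ and each fixed $j$.

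Replace the factors by their linear parts, one at a time. By Finner's inequality this changes the total for size $j$ by $O(\alpha)$. The expectation of the product of the linear parts is the sum, over perfect matchings of $U$, of $\prod b_{vw}b_{wv}$. The total is therefore zero for odd $j$. For $j=2l$ it is $(\sum b_{vw}b_{wv})^l/l!+O(1/n)$. Summing over $l$ proves the lemma. ∎

Let $r=\min(p,1-p)$ and $d=nr$. By passing to subsequences, it suffices to consider three cases.

- **Critical case:** $p\sqrt n\to\gamma$.
- **Middle case:** $p\sqrt n\to\infty$ and $n(1-p)\ge n^{0.7}$.
- **Dense case:** $(1+\varepsilon)\kappa_n\le n(1-p)\le n^{0.7}$.

In the last two cases $n/d^2\to0$, and we set $\theta=0$. In the dense case we use the notation of the previous section with $k=d+d^{2/3}$, so that $\omega\le(1+\varepsilon)^{-3/2}(\ln n)/3$.

Fix constants $K$ and $L$, and a set $\Lambda$ of $L$ players. Implied constants may depend on $K$ and $L$. Let $A$ be the adjacency matrix. For profiles $\sigma\ne\sigma'$, define
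$$\delta=\frac{\sigma-\sigma'}2,\quad W=\{v:\delta_v\ne0\},\quad\ell=|W|,\quad h=\sum_v\delta_v=s(\sigma)-s(\sigma').$$
Let $R_v=\sum_wA_{vw}\delta_w=n_v(\sigma)-n_v(\sigma')$, and let $I_v$ be the indicator of $R_v=0$. Put
$$\Phi=\prod_v(1+\chi_vI_v),$$
where $\chi_v=\sigma_v\sigma'_v$ for $v\notin\Lambda$, and $\chi_v\in\{0,1\}$ is arbitrary for $v\in\Lambda$. When $\chi=0$ on $\Lambda$, the quantity $4^{L-n}\Phi$ is the probability, given $G$, that all players outside $\Lambda$ best-respond in both profiles.

Call the pair *central* if $|\ell-n/2|\le n^{0.9}$ and $|h|\le K\sqrt n$. Call a central pair *close* if we are in the dense case and $|h|<\sqrt k\ln n$.

For $S\subseteq W$, let $P_x^S$ be the mass function of $\sum_{w\in S}\delta_wa_w$, where the $a_w$ are independent Bernoulli variables with mean $x$. For $v\in S$,
$$P^S_x(y)=(1-x)P_x^{S-v}(y)+xP_x^{S-v}(y-\delta_v).\tag{5}$$
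Write $\nabla$ for the difference operator in $y$, and put
$$P=P^W_p,\quad q=P(0),\quad P_1=\tfrac12(P(1)-P(-1)),\quad P_2=P(1)-2P(0)+P(-1).$$

**Lemma 5.** *Consider a central pair. Let $|S|\ge n/5$, $x(1-x)=\Theta(r)$, and $0\le i,j\le2$.*

*(a) If $j=0$ or $\sum_{w\in S}\delta_w=O(\sqrt n)$, then $\partial_x^j\nabla^iP_x^S=O(r^{-j}d^{-(i+1)/2})$.*

*(b) If $r\to0$, then $P_2=(d/2)^{-3/2}\big(\phi''(ph/\sqrt{d/2})+o(1)\big)$.*

*(c) In the critical case, $P_1=O(d^{-3/2})$.*

*Proof.* With $b=|\sum_{w\in S}\delta_w|$, the characteristic function of $P_x^S$ is
$$\big(1-2x(1-x)(1-\cos z)\big)^{(|S|-b)/2}\,(1-x+xe^{\pm\mathrm iz})^b .$$
Its modulus is at most $\exp(-|S|x(1-x)(1-\cos z))$, which is $e^{-\Omega(dz^2)}$ on $[-\pi,\pi]$.

In the inversion formula, each difference costs a factor $O(|z|)$. If $b=O(\sqrt n)$, each derivative in $x$ costs $O(1+nz^2)$ and preserves the Gaussian bound. Integration gives (a).

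For (b), the mean of $P$ is $ph$ and its variance is $(1+o(1))d/2$. Center, rescale $z$ by the standard deviation, and apply dominated convergence.

For (c), $P_1$ is the average over $[-\pi,\pi]$ of $\sin z$ times the imaginary part of the characteristic function. The argument of that function is $O(p|h||z|)=O(|z|)$, which supplies one more factor $|z|$. ∎

**Lemma 6.** *Uniformly over central pairs,*
$$\frac{\mathbb E\Phi}{(1+q)^{n-\ell}(1-q)^\ell}=\begin{cases}\exp\big(\omega\rho(2h/\sqrt k)+o(\ln n)\big)&\text{if the pair is close,}\\ \exp(\theta^2+o(1))&\text{otherwise.}\end{cases}$$

*Proof.* The variables $R_v$ with $v\notin W$ have law $P$. They are independent of each other and of the edges inside $W$, so they contribute $(1+o(1))(1+q)^{n-\ell}$. It remains to estimate the expectation of $\Phi_W=\prod_{v\in W}(1+\chi_vI_v)$.

We change the measure to make the linear coefficients in Lemma 4 small. Let $t=0$ in the critical case, and $t=P_1=O(1/d)$ otherwise. Let $\widetilde{\mathbb E}$ refer to the product measure in which the odds of each edge $vw$ inside $W$ are multiplied by $e^{t(\delta_v+\delta_w)}$. Put
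$$\mathcal M(y)=1-p+pe^y,\qquad F_v=e^{-tR_v}(1+\chi_vI_v),\qquad f_v=F_v/\widetilde{\mathbb E}F_v-1.$$
Reweighting the new measure by $e^{-tR_v}$ gives all edges from $v$ to $W-v$ the same probability
$$x_v=pe^{t\delta_v}/\mathcal M(t\delta_v)=p+\delta_vtp(1-p)+O(rt^2).$$
Let $\tilde q_v=P_{x_v}^{W-v}(0)$. Since $\sum_{v\in W}R_v=\sum_{vw\subseteq W}(\delta_v+\delta_w)A_{vw}$, we obtain the identity
$$\mathbb E\Phi_W=\prod_{vw\subseteq W}\frac{\mathcal M(t\delta_v)\mathcal M(t\delta_w)}{\mathcal M(t\delta_v+t\delta_w)}\cdot\prod_{v\in W}(1+\chi_v\tilde q_v)\cdot\widetilde{\mathbb E}\prod_{v\in W}(1+f_v).$$
We estimate the three factors in turn.

**First factor.** Its logarithm is $-p(1-p)t^2(h^2-\ell)/2+O(n^2r|t|^3)$. This is zero in the critical case and $O(n/d^2)=o(1)$ otherwise.

**Second factor.** Let $q_v=P_p^{W-v}(0)$. In the critical case $\tilde q_v=q_v$. In the other cases, (5) and Lemma 5(a) show that the $x$-derivative of $P_x^W(0)-P_x^{W-v}(0)$ is $O(1/(rd))$. Taylor expansion of $P^W_x(0)$ at $p$ then gives
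$$\tilde q_v-q_v=\delta_va+O(d^{-2}),$$
where $a=O(d^{-3/2})$ does not depend on $v$. Hence $\sum_{v\in W}(\tilde q_v-q_v)=o(1)$ in all cases.

Again by (5),
$$q-q_v=-r\delta_vP_1+O(rd^{-3/2})\quad\text{if }p\le\tfrac12,$$
$$P(\delta_v)-q_v=r\delta_vP_1+O(rd^{-3/2})\quad\text{if }p>\tfrac12.$$
Each right side sums to $o(1)$ over $W$. Moreover, $P(\delta_v)=q+\delta_vP_1+P_2/2$, and $hP_1=o(1)$ when $p>1/2$. These estimates also give $\sum_v(q-\tilde q_v)^2=o(1)$. The players in $\Lambda$ change the product by a factor $1+o(1)$, and $q\ell P_2=O(n/d^2)=o(1)$ when $p>1/2$.

The second factor is therefore $(1-q)^\ell e^{o(1)}$ if $p\le1/2$, and $(1-q)^\ell e^{-\ell P_2/2+o(1)}$ if $p>1/2$. In the latter situation there are three possibilities.

- In the middle case, $\ell P_2=O(nd^{-3/2})=o(1)$.
- In the dense case, for a pair that is not close, Bernstein's inequality gives $|P_2|\le e^{-\Omega(\ln^2n)}$.
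- For a close pair, Lemma 5(b) gives $-\ell P_2/2=\omega\rho(2h/\sqrt k)+o(\ln n)$.

**Third factor.** We apply Lemma 4 under $\widetilde{\mathbb E}$, with exceptional set $W\cap\Lambda$ and with $\alpha$ a large constant multiple of $d^{-1/4}$.

The variable $e^{-tR_v}$ has mean $\Theta(1)$ and variance $O(1/d)$, and $\widetilde{\mathbb E}I_v=\tilde q_v\widetilde{\mathbb E}e^{-tR_v}=O(d^{-1/2})$. Thus $\|f_v\|_2=O(d^{-1/4})$. This also verifies the displayed hypothesis of Lemma 4 when $|U|>n/4$.

Now let $v\in U\setminus\Lambda$ and $|U|\le n/4$. Put $y=\sum_{w\in U-v}\delta_wA_{vw}$. Conditioning on the variables inside $U$, we have
$$F_v^U=(e^{-tR_v})^U\big(1-P_{x_v}^{W\setminus U}(-y)\big).$$
The first factor is proportional to $e^{-ty}$ and has $L^2$ norm $O(1)$. By Lemma 5(a), second differences of $F_v^U$ have norm $O(d^{-3/2})$. Each edge variable has variance $O(r)$. By Parseval's identity, the part of $f_v^U$ of degree at least two therefore has norm $O(|U|rd^{-3/2})=O(d^{-1/2}|U|/n)$, as required.

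Taking $U=\{v,w\}$ and using (5) and Lemma 5(a) gives
$$b_{vw}=(1+o(1))\sqrt{p(1-p)}\,\Big(\delta_w(P_1-t)-\frac{P_2}2+O\big(pd^{-3/2}+|t|d^{-1/2}\big)\Big).$$
In the middle and dense cases $t=P_1$, so $nb_{vw}=O(\sqrt n/d)=o(1)$ and the third factor is $1+o(1)$.

In the critical case, Lemma 5(c) gives $b_{vw}=O(1/n)$. The terms containing $P_1$ contribute $o(1)$ to the sum in Lemma 4, because $\sum_v\delta_v=O(\sqrt n)$. By Lemma 5(b),
$$\sum_{vw}b_{vw}b_{wv}=\frac{p\ell^2P_2^2}{8}+o(1)=\frac{n}{8\pi d^2}+o(1)=\theta^2+o(1).\qquad∎$$

**Lemma 7.** *(a) The sum of $4^{-n}\mathbb E\Phi$ over pairs of distinct profiles with $|\ell-n/2|>n^{0.9}$ is $o(1)$.*

*(b) Uniformly for integers $|h|\le K\sqrt n$, the sum of $4^{-n}(1+q)^{n-\ell}(1-q)^\ell$ over central pairs with this value of $h$ is $(1+o(1))(\pi n)^{-1/2}e^{-h^2/n}$.*

*Proof.* (a) We have $\mathbb E\Phi\le2^L(1+q)^n$, and a fraction $2^{-n}\binom n\ell$ of all pairs has a given $\ell$. Fourier inversion gives
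$$q\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\ell p(1-p)(1-\cos z)}\,dz=O\big((\ell r)^{-1/2}\big).$$
So there are constants $C_1,c_1>0$ such that $q\le0.1$ when $\ell r>C_1$, and $q\le1-c_1\ell r$ otherwise. Up to the factor $2^L$, the contributions are as follows.

- The range $1\le\ell\le C_1/r$ contributes at most $\sum_{\ell\ge1}(ne^{-c_1d/2})^\ell$.
- The range $C_1/r<\ell\le n/4$ contributes at most $e^{-n/8}\,1.1^n$.
- The remaining range contributes at most $2e^{-2n^{0.8}}e^{O(n^{3/4})}$.

All three tend to zero.

(b) For $\ell\equiv h\pmod2$, the contribution of $\ell$ is
$$\Pr\Big(\mathrm{Bin}\big(n,\tfrac{1-q}2\big)=\ell\Big)\cdot2^{-\ell}\binom{\ell}{(\ell+h)/2},$$
where $q$ depends on $\ell$ and $h$. The second factor is $(2+o(1))(\pi n)^{-1/2}e^{-h^2/n}$.

Put $z_\ell=(2\ell-n(1-q))/\sqrt n$. By Stirling's formula, the first factor is $(2+o(1))n^{-1/2}\phi(z_\ell)$ for bounded $z_\ell$, and is $O(n^{-1/2}e^{-z_\ell^2/2})$ throughout the central range.

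Increasing $\ell$ by $2$ changes $q$ by $p(1-p)P_2=o(1/n)$. Hence consecutive values of $z_\ell$ differ by $(4+o(1))/\sqrt n$. Their extreme values tend to $\pm\infty$, because $nq=O(n^{3/4})$. The first factors thus form a Riemann sum tending to $1/2$. ∎

We are ready to prove the main result of this section.

*Proof of Theorem 3.* Call $\sigma$ a *candidate* if $|\sum_v\sigma_v|\le K\sqrt n$ and every player outside $\Lambda$ best-responds. In the dense case, restrict the sums defining $H^\circ_\sigma$ and $B_\sigma$ to $v\notin\Lambda$, and require in addition that

1. $|B_\sigma(\eta)-\omega\rho(\eta)|\le\varepsilon_n\ln n$ for all $|\eta|\le2\ln n$; and
2. $H_\sigma^\circ(s(\sigma))\le(\ln n)^{2/3}$.

Whp all $|M_v|$ lie between $d-d^{2/3}$ and $k$. By Lemma 3(b) and (4), we can choose $\varepsilon_n\to0$ so that Condition 1 holds whp for a uniform $\sigma$. Given $G$ and $\sigma$, Condition 2 is independent of who best-responds, and it holds whp by Chebyshev's inequality.

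Let $\widetilde Z$ be $2^{-L}$ times the number of candidates. Then
$$\mathbb E\widetilde Z\ge1-K^{-2}-o(1).\tag{6}$$
Being a candidate does not depend on the signs $\tau_v(t)$ with $v\in\Lambda$. So $\mathbb E\widetilde Z$ is the expected number of PSNEs that are candidates. Since $\mathbb EZ=1$, the expected number of other PSNEs is at most $K^{-2}+o(1)$.

**Step 1: Close pairs are negligible.** Fix a close pair, take $\chi=0$ on $\Lambda$, and put $\eta=2h/\sqrt k$. Define
$$a_v=\lambda\sigma'_v\psi(X_v(\sigma')+\eta),\qquad J=\sum_{v\notin W\cup\Lambda}I_va_v.$$

Condition on $G$ and on all players outside $\Lambda$ best-responding in both profiles. This is possible only if $I_v=0$ on $W\setminus\Lambda$. It fixes the signs at $n_v(\sigma)$ and $n_v(\sigma')$ and leaves all others independent. Hence $H^\circ_\sigma(s(\sigma))$ equals $B_{\sigma'}(\eta)-J$ plus a sum of independent signs whose squared coefficients total at most $(1+o(1))\omega$.

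If $\sigma'$ satisfies Condition 1, Markov's inequality for $e^{-H^\circ_\sigma(s(\sigma))}$ bounds the probability that $\sigma$ satisfies Condition 2. We obtain
$$\Pr(\sigma,\sigma'\text{ are candidates})\le4^{L-n}\,n^{o(1)}\,e^{\omega/2-\omega\rho(\eta)}\,\mathbb E[\Phi e^J].\tag{7}$$

We claim that $\mathbb E[\Phi e^J]\le(1+o(1))\mathbb E\Phi$. The factor $\Phi_W$ is independent of the other factors and of $J$. Condition on the edges between $W$ and $V\setminus W$, and let $\bar a_v$ be the conditional mean of $a_v$. By Finner's inequality, the conditional mean of $e^J$ is at most $\prod_v(1+I_v\bar a_v+O(\lambda^2))$. The pairs $(I_v,\bar a_v)$ for $v\notin W$ are independent. Therefore
$$\mathbb E[\Phi e^J]\le\mathbb E\Phi_W\prod_{v\notin W\cup\Lambda}\big(1+q+2\lambda\sigma'_vy_v+O(\lambda^2)\big),$$
where $y_v=\mathbb E[I_v\psi(X_v(\sigma')+\eta)]=O(q)$.

For $u,v\notin W$, couple their rows by exchanging $u$ and $v$. This preserves the indicator and changes $X_v(\sigma')$ by at most $2/\sqrt k$, so $y_u-y_v=O(q/\sqrt k)=O(1/k)$. We need only consider profiles whose coordinate sums are at most $K\sqrt n$ in absolute value, and then $\sum_{v\notin W}\sigma'_v=\frac12\sum_v(\sigma_v+\sigma'_v)=O(\sqrt n)$. Hence $\lambda\sum_v\sigma'_vy_v=o(1)$. Since also $n\lambda^2=o(1)$, the claim follows.

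By (7) and Lemmas 6 and 7(b), the expected number of close pairs of candidates is at most
$$n^{o(1)}e^{\omega/2}\sqrt{k/n}.$$
If $k\le n^{2/3}\ln n$, this is at most $n^{((1+\varepsilon)^{-3/2}-1)/6+o(1)}$. Otherwise $\omega=o(1)$ and it is at most $n^{-0.15+o(1)}$. In both cases it tends to zero.

**Step 2: Poisson approximation.** Step 1 and Lemmas 6 and 7, together with the diagonal terms, give
$$\mathbb E\widetilde Z^2\le e^{\theta^2}+2^{-L}+o(1).\tag{8}$$

For $u\in\Lambda$, the expected number of pairs of distinct candidates with $I_u=1$ is $o(1)$. Indeed, close pairs and noncentral pairs are negligible. For the remaining pairs, subtract the estimate of Lemma 6 with $\chi_u=0$ from the one with $\chi_u=1$, and sum using Lemma 7(b).

Thus, whp, every player in $\Lambda$ sees different counts under different candidates. Reveal $G$ and the signs of the players outside $\Lambda$. On this event, the candidates become PSNEs independently, each with probability $2^{-L}$. By the Barbour–Hall bound,
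$$d_{\mathrm{TV}}\big(Z,\mathrm{Po}(\widetilde Z)\big)\le K^{-2}+2^{-L}+o(1).\tag{9}$$

In the middle and dense cases, (6) and (8) give $\mathbb E(\widetilde Z-1)^2\le2K^{-2}+2^{-L}+o(1)$. Since $d_{\mathrm{TV}}(\mathrm{Po}(x),\mathrm{Po}(y))\le|x-y|$, letting $n\to\infty$ and then $K,L\to\infty$ proves (a).

**Step 3: The critical case.** Use the statistic $Y$ of Lemma 2, with $\psi(x)=xe^{-x^2/2}$, with $\Delta=d+d^{2/3}$, and with $E'$ the set of edges avoiding $\Lambda$. Whp all degrees lie between $d-d^{2/3}$ and $\Delta$, and any two vertices have $o(d)$ common neighbors.

For such a network, $\operatorname{Var}D_v=(1+o(1))\sqrt{\pi d}/4$. Hence $\operatorname{Var}Y=(1+o(1))\nu^2$, where $\nu^2=\pi nd^2/32$. The variables $X_u$ and $X_v$ in (3) are asymptotically independent standard normals. By (4), $\mathbb E\xi_u\xi_v=(1+o(1))/(8d)$. Thus $\mu=(1+o(1))n/16$ and $\mu/\nu\to\theta$.

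The $D_v$ are symmetric and satisfy $\mathbb ED_v^4\le3(\operatorname{Var}D_v)^2$. So only pairs of doubled edges and four-cycles contribute to $\mathbb EY^4$, and
$$\mathbb EY^4=3(\operatorname{Var}Y)^2+O(n\Delta^5)=(3+o(1))\nu^4.$$
By de Jong's theorem, $Y/\nu\to\Gamma$ in distribution. By Lemma 2, $Y^*/\nu\to\Gamma+\theta$ in distribution.

Let $w(x)=e^{\theta x-\theta^2/2}$ and $F=\min(w,K)$. By (1),
$$\mathbb E[ZF(Y/\nu)]\to\mathbb EF(\Gamma+\theta)=\mathbb E[F(\Gamma)w(\Gamma)].$$
The statistic $Y$ does not use the signs of the players in $\Lambda$. So, by (6), replacing $Z$ by $\widetilde Z$ lowers the left side by at most $1/K+o(1)$. Combining this with (8) and $\mathbb Ew(\Gamma)^2=e^{\theta^2}$ gives
$$\mathbb E\big(\widetilde Z-F(Y/\nu)\big)^2\le\mathbb E\big(w(\Gamma)-F(\Gamma)\big)^2+2/K+2^{-L}+o(1).$$
Let $n\to\infty$ and then $K,L\to\infty$. Together with (9), this proves (b). ∎

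The three theorems combine as follows.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. On $G(n,p)$, the probability that the random BNPG has a PSNE tends to*

- *$0$, if $n^2p\to\infty$ and $p\sqrt n\to0$;*
- *$1-\mathbb E\exp(-e^{\theta\Gamma-\theta^2/2})$ with $\theta=1/(\gamma\sqrt{8\pi})$, if $p\sqrt n\to\gamma\in(0,\infty)$;*
- *$1-1/e$, if $p\sqrt n\to\infty$ and $n(1-p)\ge(1+\varepsilon)\kappa_n$;*
- *$0$, if $n(1-p)\le(1-\varepsilon)\kappa_n$.*

*Proof.* In the first case, whp $m\ge n^2p/4$ and $\Delta=O(np+\ln n)$. Moreover, whp $\Delta=1$ if $p\le n^{-1.6}$. So $\Delta^3/m\to0$ in probability, and Theorem 1 applies. The next two cases follow from Theorem 3. In the last case, whp every player has at most $(1-\varepsilon/2)\kappa_n$ nonneighbors, and Theorem 2 applies. ∎
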